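\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\title{Worst-Case Rates of Exact Policy Iteration for Probabilistic Reachability Games with Separated Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case rate of exact policy iteration for terminal-time reachability games with uncontrolled, uniformly elliptic noise and a drift that is a sum of one term per player. Let $K$ be the horizon times the squared range of the frozen drift, measured in units of the noise. After $n$ updates the error is at most $(16K/n)^{n/2}$. For one-sided Howard iteration, this bound does not depend on the strength of the unfrozen player. Our main result is a matching lower bound: smooth planar games with a half-plane target have error at least $(cK/n)^{n/2}$ whenever $n\ge K\ge1$. A single such game has error $\exp(-(\frac12+o(1))n\log n)$, which excludes every order of convergence above one. Two further examples keep the error above a constant for a long initial phase. They determine the worst-case number of updates up to absolute constants when both feedbacks are frozen, and up to a factor $\log K$ for the one-sided iteration.
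\end{abstract}

\section{Introduction}
In a probabilistic reachability game, a disturbance tries to place a diffusion in a target at a given time and a controller tries to prevent it. With a continuous envelope of the target indicator as payoff, the value solves a parabolic Hamilton--Jacobi--Isaacs (HJI) equation \cite{FS}. Gim, Yang, and Kim \cite{GYK} certify reachable sets from approximate solutions of this equation, which they generate by policy iteration. Their Theorem~4.3 shows that exact one-sided Howard iteration converges, assuming that the iterates are classical and locally precompact in $C^{1,2}$. It gives no rate. Each update costs a PDE solve, so we ask for the best rate that such a theorem can have.

Howard's method \cite{Howard} is a form of Newton's method \cite{PB}, and it converges superlinearly for finite-dimensional Bellman systems \cite{BMZ}. In games one may freeze one feedback, as Hoffman and Karp do \cite{HK}, or both, as Pollatschek and Avi-Itzhak do \cite{PA}. For diffusions with controlled drift, Kerimkulov, \v{S}i\v{s}ka, and Szpruch \cite{KSS} prove geometric convergence through weighted estimates for backward SDEs. Yang, Gim, and Kim \cite{YGK} analyze the fixed-pair iteration for HJI equations. Ma, Wang, and Zhang \cite{MWZ} obtain super-exponential rates under entropy regularization. Miao \cite{Miao} proves global Sobolev convergence, with a quadratic rate under further hypotheses.

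The closest lower bound concerns a different algorithm. Hutzenthaler, Kruse, and Nguyen \cite{HKN} show that Picard iteration for backward SDEs converges at a square-root-factorial rate and in general no faster. Their example is linear, so a single policy evaluation solves it. For finite games and decision processes, Friedmann \cite{Friedmann} and Fearnley \cite{Fearnley} construct slow instances in which each update prepares the next misleading switch. Our examples follow that general principle, but the misleading information must survive diffusion and be carried by smooth coefficients. We know of no earlier matching lower bound for policy iteration on drift-controlled diffusions.

We work with separated drift and uncontrolled, uniformly elliptic noise. We first bound the error by $(16K/n)^{n/2}$ without assuming regularity of the iterates. For the one-sided scheme, a concave barrier removes all dependence on the unfrozen player. We then attain this bound, up to the constant $16$, for $n\ge K\ge1$. In the worst case, policy iteration therefore has the Picard rate and not the Newton rate. Finally, we show that fixed accuracy can require order $K$ fixed-pair updates. For the one-sided scheme, a scalar linear game with noise level $\sigma$ requires order $\sigma^{-2}/\log(1/\sigma)$ updates, while order $\sigma^{-2}$ suffice. We do not close this logarithmic gap.

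\section{Reachability game and policy iterations}\label{sec:setting}
Sobolev solutions allow both iterations to be defined for discontinuous feedbacks.

\subsection{Controlled diffusion and HJI equation}
The controller chooses $a$ and the disturbance chooses $b$ in
\[
 dX_s=\bigl(f_A(s,X_s,a_s)+f_B(s,X_s,b_s)\bigr)\,ds+\sigma(s,X_s)\,dW_s,
 \qquad X_t=x\in\R^d .
\]
The controller minimizes $\E[\psi(X_T)]$, and the disturbance maximizes it with a nonanticipative strategy. Let $V(t,x)$ be the value.

\begin{assumption}\label{ass:main}
The action sets $A,B$ are nonempty compact metric spaces. The functions $f_A,f_B,\sigma$ are continuous, uniformly Lipschitz in $x$, and of linear growth. The matrix $\Sigma=\sigma\sigma^\top$ is uniformly positive definite. The payoff $\psi:\R^d\to[0,1]$ is Lipschitz.
\end{assumption}

This assumption holds throughout. All benchmark drifts in \cite{GYK} have this separated form. For a closed target $\mathcal G$, the payoff of interest is the lower envelope
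\[
 g^-_\eps(x)=\chi\bigl(\operatorname{dist}(x,\mathcal G^c)/\eps\bigr),\qquad 0<\eps\le1,
\]
where $\chi$ is smooth and nondecreasing, $\chi=0$ on $(-\infty,0]$, and $\chi=1$ on $[1,\infty)$. In that case $V$ is the function $v^-_\eps$ of \cite{GYK}, a lower bound for the reach probability. Put
\[
 \mathcal Du=\partial_tu+\tfrac12\Tr(\Sigma D^2u),\qquad
 H_A(p)=\min_{a\in A}f_A(a)\cdot p,\qquad
 H_B(p)=\max_{b\in B}f_B(b)\cdot p,
\]
with $(t,x)$ suppressed. The HJI equation is
\begin{equation}\label{eq:HJI}
 \mathcal DV+H_A(\nabla V)+H_B(\nabla V)=0,\qquad V(T,\cdot)=\psi .
\end{equation}

Let $\Lambda_B\in[0,\infty]$ be the least constant such that
\[
 \bigl(f_B(t,x,b)-f_B(t,x,b')\bigr)\cdot p\le\Lambda_B\,|\sigma(t,x)^\top p|
 \qquad\text{for all }t,x,b,b',p,
\]
and define $\Lambda_A$ in the same way. The rates depend on the dimensionless numbers
\[
 K_A=\Lambda_A^2T,\qquad K_B=\Lambda_B^2T,\qquad K_{AB}=(\Lambda_A+\Lambda_B)^2T .
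\]
An uncontrolled drift does not contribute to them.

Let $\mathcal W$ consist of the bounded continuous functions on $[0,T]\times\R^d$ that lie in $W^{1,2}_{p,\mathrm{loc}}([0,T)\times\R^d)$ for all finite $p$. Their spatial gradients are continuous for $t<T$. Differential inequalities for them are understood almost everywhere.

\begin{lemma}\label{lem:standard}
\begin{enumerate}
\item[(i)] Suppose $w\in\mathcal W$ satisfies $\mathcal Dw+C(1+|x|)|\nabla w|\ge0$ on $(t_0,t_1)\times\R^d$ and $w(t_1,\cdot)\le0$. Then $w\le0$ on $[t_0,t_1]\times\R^d$.
\item[(ii)] Let $h(t,x,p)$ be Borel, zero at $p=0$, and Lipschitz in $p$ with constant $C(1+|x|)$. Then $\mathcal Du+h(\nabla u)=0$, $u(T,\cdot)=\psi$, has a unique solution $u\in\mathcal W$, and $0\le u\le1$.
\item[(iii)] For $h=H_A+H_B$ this solution is $V$.
\end{enumerate}
\end{lemma}

These facts are standard; Appendix~\ref{app} gives the argument. We refer to (i) as comparison.

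\subsection{Exact policy iterations}
A Borel feedback $\beta$ is \emph{greedy} for $u\in\mathcal W$ if $f_B(\beta)\cdot\nabla u=H_B(\nabla u)$ for $t<T$. Likewise, $\alpha$ is greedy if $f_A(\alpha)\cdot\nabla u=H_A(\nabla u)$. Greedy feedbacks exist by measurable selection.

The \emph{one-sided iteration} \cite[Section~4.2]{GYK} starts from a Borel feedback $\beta_0$. It solves
\begin{equation}\label{eq:onesided}
 \mathcal DL_n+H_A(\nabla L_n)+f_B(\beta_n)\cdot\nabla L_n=0,\qquad L_n(T,\cdot)=\psi,
\end{equation}
and takes $\beta_{n+1}$ greedy for $L_n$. Comparison gives $L_n\le V$. The upper iteration $U_n\ge V$ freezes the controller instead. It reduces to \eqref{eq:onesided} on replacing $u$ by $1-u$ and exchanging the players.

The \emph{fixed-pair iteration} \cite[Section~4.5]{GYK} starts from $(\alpha_0,\beta_0)$. It solves
\begin{equation}\label{eq:pair}
 \mathcal Du_n+\bigl(f_A(\alpha_n)+f_B(\beta_n)\bigr)\cdot\nabla u_n=0,\qquad u_n(T,\cdot)=\psi,
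\end{equation}
and takes $\alpha_{n+1}$ and $\beta_{n+1}$ greedy for $u_n$. The two iterations coincide when $f_A$ does not depend on $a$. All bounds below hold for every choice of greedy feedbacks, so none relies on how ties are broken.

\section{Upper bounds}\label{sec:upper}
On a short time interval, the error created by an update is a small multiple of the previous error.

\subsection{One-sided iteration}
Write $e_n=V-L_n\in[0,1]$ and $E_n(t)=\sup_{[t,T]\times\R^d}e_n$. The barrier in the next proof is a PDE form of the classical energy inequality for bounded supermartingales.

\begin{lemma}\label{lem:step}
If $n\ge1$, $0\le t_0<t_1\le T$, and $\theta:=\Lambda_B\sqrt{t_1-t_0}\in(0,1]$, then
\[
 E_n(t_0)\le E_n(t_1)+\theta E_{n-1}(t_0).
\]
\end{lemma}

\begin{proof}
Let $\beta^*$ be greedy for $V$, and set
\[
 G(q)=H_A(\nabla V)-H_A(\nabla V-q),\qquad
 \mathcal A[w]=\mathcal Dw+f_B(\beta^*)\cdot\nabla w+G(\nabla w).
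\]
The function $G$ is convex and $G(0)=0$, so $G(sq)\le sG(q)$ for $s\in[0,1]$. Put $j_k=f_B(\beta^*)-f_B(\beta_k)$ and $Z_k=\sigma^\top\nabla e_k$. Subtracting \eqref{eq:onesided} from \eqref{eq:HJI} gives
\[
 \mathcal A[e_k]=-j_k\cdot\nabla L_k .
\]
Greediness gives $j_k\cdot\nabla V\ge0$, and $j_k\cdot\nabla L_{k-1}\le0$ for $k\ge1$. Hence
\begin{equation}\label{eq:greedy}
 -\Lambda_B|Z_k|\le j_k\cdot\nabla L_k\le\Lambda_B|Z_{k-1}-Z_k|,
\end{equation}
where the left inequality also holds for $k=0$. With $Z=Z_{n-1}$, we obtain
\[
 \mathcal A[e_{n-1}]\le\Lambda_B|Z|,\qquad
 \mathcal A[e_n]+\Lambda_B|Z-\sigma^\top\nabla e_n|\ge0 .
\]

Fix $M>E_{n-1}(t_0)$ and let $\Phi(s)=\theta(s-s^2/(2M))$. On $[0,M]$ we have $0\le\Phi\le\theta M/2$ and $0\le\Phi'\le1$. Define
\[
 w=E_n(t_1)+\Phi(e_{n-1})+\frac{\Lambda_B^2M}{2\theta}(t_1-t).
\]
On $(t_0,t_1)\times\R^d$, with $\Phi'$ evaluated at $e_{n-1}$,
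\[
\begin{aligned}
 \mathcal A[w]+\Lambda_B|Z-\sigma^\top\nabla w|
 &\le\Phi'\mathcal A[e_{n-1}]-\frac{\theta|Z|^2}{2M}-\frac{\Lambda_B^2M}{2\theta}+\Lambda_B(1-\Phi')|Z|\\
 &\le\Lambda_B|Z|-\frac{\theta|Z|^2}{2M}-\frac{\Lambda_B^2M}{2\theta}\le0 .
\end{aligned}
\]
The operator on the left is Lipschitz in $\nabla w$ with constant $C(1+|x|)$, and $e_n\le w$ at $t_1$. Comparison gives $e_n\le w\le E_n(t_1)+\theta M$ on $[t_0,t_1]\times\R^d$. Let $M\downarrow E_{n-1}(t_0)$.
\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass:main}, for all initial feedbacks and all $n\ge1$,
\[
 0\le V-L_n\le\Bigl(\frac{16K_B}{n}\Bigr)^{n/2},\qquad
 0\le U_n-V\le\Bigl(\frac{16K_A}{n}\Bigr)^{n/2}
 \qquad\text{on }[0,T]\times\R^d.
\]
\end{theorem}

\begin{proof}
By symmetry it suffices to treat $L_n$. The claim is immediate unless $0<K_B\le n$. Put $t_i=iT/n$ and $\theta=\sqrt{K_B/n}$. Since $E_k(T)=0$, Lemma~\ref{lem:step} gives
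\[
 E_k(t_i)\le\theta\sum_{l=i}^{n-1}E_{k-1}(t_l).
\]
Iterate this $n$ times and use $E_0\le1$. The resulting terms are indexed by nondecreasing sequences of length $n$ in $\{0,\dots,n-1\}$. Thus $E_n(0)\le\binom{2n-1}{n}\theta^n\le(4\theta)^n$.
\end{proof}

The bound for $L_n$ involves neither the dimension, the Lipschitz constants, nor $f_A$. It applies even if $\Lambda_A=\infty$.

\subsection{Fixed-pair iteration}
For \eqref{eq:pair} we use the weighted energy method of \cite{KSS} and optimize the weight.

\begin{proposition}\label{prop:pairupper}
Under Assumption~\ref{ass:main}, $|V-u_n|\le(16K_{AB}/n)^{n/2}$ for all initial feedbacks and all $n\ge1$.
\end{proposition}

\begin{proof}
We may assume $K_{AB}>0$ and $\rho:=n/(4K_{AB})\ge1$. Let $\mathcal L$ be the linear operator in \eqref{eq:pair} for a pair that is greedy for $V$. Set $u_{-1}=0$, for which every feedback is greedy. Put $e_k=V-u_k$, $Z_k=\sigma^\top\nabla e_k$, and $\Lambda=\Lambda_A+\Lambda_B$.

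The argument for \eqref{eq:greedy}, applied to each player, gives $|\mathcal Le_k|\le\Lambda(|Z_{k-1}|+|Z_k|)$ for $k\ge0$. Therefore
\[
 \mathcal L(e_k^2)\ge\tfrac12|Z_k|^2-\tfrac1{2\rho}|Z_{k-1}|^2-4\rho\Lambda^2e_k^2,
 \qquad \mathcal L(e_{-1}^2)=|Z_{-1}|^2 .
\]
The sum $S=\sum_{k=-1}^n\rho^{k+1}e_k^2$ thus satisfies $\mathcal LS\ge-4\rho\Lambda^2S$ and $S(T,\cdot)=\psi^2\le1$. Comparison for $e^{4\rho\Lambda^2t}S$ gives $S\le e^{n}$. Hence $e_n^2\le(4eK_{AB}/n)^n$.
\end{proof}

\section{Factorial lower bounds}\label{sec:factorial}
In the following games, each update corrects one mistake and makes a smaller one at an earlier time.

\begin{theorem}\label{thm:factorial}
Let $d=2$, $T=1$, $\sigma=I$, $f_A=0$, and $B=[0,1]$. Let $\psi=g^-_\eps$ for $\mathcal G=\{x_1\ge0\}$. There is an absolute constant $c>0$ for which the following hold, with drifts $f_B=bF(t,x)$ such that $F$ and all its derivatives are bounded.
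\begin{enumerate}
\item[(i)] For every $K\ge1$ and every integer $n\ge K$, there are $F$ with $K_B\le K$ and an initial feedback such that
\[
 V(0,0)-L_n(0,0)\ge(cK/n)^{n/2}.
\]
\item[(ii)] There are $F$ with $K_B\le1$ and an initial feedback such that, for every $x\in\R^2$,
\[
 \log\bigl(V(0,x)-L_n(0,x)\bigr)=-\tfrac12n\log n+O(n\log\log n)\qquad(n\to\infty).
\]
\end{enumerate}
\end{theorem}

In (ii), no estimate $\|V-L_{n+1}\|_\infty\le C\|V-L_n\|_\infty^q$ with $q>1$ can hold for all large $n$, since it would force doubly exponential decay. The feedbacks are bang--bang, as in the benchmarks of \cite{GYK}; the iterates lie in $\mathcal W$ and are not claimed to be classical.

\subsection{A game with a prescribed price of action}
Let $V(t,x)=\E[\psi(x+W_{1-t})]$, which depends only on $(t,x_1)$. Since $\psi=\chi(x_1/\eps)$, the derivative $\partial_1V$ is an average of Gaussian densities with centers in $[0,1]$. Hence $\partial_1V\ge m$ for $t\le\frac12$ and $|x_1|\le2$, with $m>0$ absolute.

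Fix a smooth $\zeta(t,x_1)\in[0,1]$ that equals $1$ on $[0,\frac14]\times[-1,1]$ and is supported in $[0,\frac12)\times(-2,2)$. For $\lambda\ge\frac12$ and a function $r(t,x)\ge0$ chosen below, set
\[
 F=\zeta\Bigl(-\frac{r}{\partial_1V},\ \lambda\Bigr).
\]
Then $F\cdot\nabla V=-\zeta r\le0$, so $V$ solves \eqref{eq:HJI} and $b=0$ is optimal. The action $b=1$ buys a useless push in $x_2$ at price $r$. The error $e_k=V-L_k$ satisfies
\begin{equation}\label{eq:error}
 \partial_te_k+\tfrac12\Delta e_k+\beta_kF\cdot\nabla e_k+\beta_k\zeta r=0,\qquad e_k(1,\cdot)=0 .
\end{equation}
The next feedback is $1$ where
\begin{equation}\label{eq:switch}
 F\cdot\nabla L_k=\zeta\Bigl[-r\Bigl(1-\frac{\partial_1e_k}{\partial_1V}\Bigr)-\lambda\,\partial_2e_k\Bigr]
\end{equation}
is positive, and $0$ where it is negative.

\subsection{Time layers}
Let $\tau_k>0$ satisfy $\tau_k/2\le\tau_{k+1}\le\tau_k$ and $\sum_{k\ge0}\tau_k\le\frac14$. Put
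\[
 t_k=\sum_{i\ge k}\tau_i,\qquad I_k=(t_{k+1},t_k],\qquad
 \ell_k=\sqrt{\tau_k},\qquad y_k=3\sum_{i<k}\ell_i .
\]
Layers with larger index come earlier in time. Let $D=[\frac13,\frac23]\times[-1,1]^2$, and let $D^\eta$ be its $\eta$-neighborhood, where $0<\eta\le\frac1{10}$. Let $D_k$ and $D_k^\eta$ be their images under
\begin{equation}\label{eq:scale}
 (s,z_1,z_2)\mapsto(t_{k+1}+\tau_ks,\ \ell_kz_1,\ y_k+\ell_kz_2).
\end{equation}
The price will vary only on thin sets, including
\[
 N_k=(D_k^\eta\setminus D_k)\cup\bigl([t_{k+1}-\eta\tau_k,t_{k+1}]\times\R^2\bigr).
\]

Let $p_s$ be the planar heat kernel. On the strip $J_k=[t_{k+2},t_k]\times\R^2$, define
\[
 \mathcal P_kq(t,x)=\int_t^{t_k}\!\!\int_{\R^2}p_{s-t}(x-z)\,q(s,z)\,dz\,ds .
\]

\begin{lemma}\label{lem:kernel}
There are an absolute $c_0\in(0,\frac14]$ and a universal function $\omega$ with $\omega(0+)=0$ such that, on $J_k$:
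\begin{enumerate}
\item[(a)] $|\nabla\mathcal P_kq|\le3\ell_k\|q\|_\infty$ and $|\nabla\mathcal P_k\1_{D_k}|\le2\ell_k$;
\item[(b)] $-\partial_2\mathcal P_k\1_{D_k}\ge4c_0\ell_k$ on $D_{k+1}$;
\item[(c)] $|\nabla\mathcal P_kq|\le\omega(\eta)\ell_k$ if $|q|\le\1_{N_k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), integrate $|\nabla p_s*q|\le s^{-1/2}\|q\|_\infty$ over time intervals of length at most $2\tau_k$ and $\tau_k$, respectively.

For (b), let $(t,x)\in D_{k+1}$ and $(s,z)\in D_k$. Then $s-t\in[\tau_k/3,2\tau_k]$, $x_2-z_2\in[\ell_k,5\ell_k]$, and $|x_1-z_1|\le2\ell_k$. Thus
\[
 -\partial_2p_{s-t}(x-z)=\frac{x_2-z_2}{s-t}\,p_{s-t}(x-z)\ge c\,\tau_k^{-3/2},
\]
and $|D_k|=\frac43\tau_k^2$.

For (c), the time strip in $N_k$ contributes at most $2\sqrt\eta\,\ell_k$. By scaling, the remainder contributes at most $\ell_k$ times the integral of $|\nabla p|$ over a subset of $(0,2)\times\R^2$ of measure $O(\eta)$. This integral tends to zero uniformly because $|\nabla p|$ is integrable there.
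\end{proof}

Set $M=4/c_0$ and $\delta_0=c_0/42$, and fix $\eta$ so that $M\omega(\eta)\le c_0$. Assume
\begin{equation}\label{eq:small}
 \lambda\ell_0\le\delta_0,
\end{equation}
and define
\[
 \kappa_0=\frac{m}{4M},\qquad \kappa_{k+1}=c_0\lambda\ell_k\kappa_k .
\]
In particular, $M\kappa_{k+1}\le4\delta_0\kappa_k\le\kappa_k$.

Fix a smooth cutoff equal to $1$ on $D$ and supported in $D^\eta$, and let $\varphi_k$ be its transfer under \eqref{eq:scale}. Fix another, equal to $1$ on $[0,1]$ and supported in $(-\eta,1+\eta)$, and let $\vartheta_k(t)$ be its value at $(t-t_{k+1})/\tau_k$. Both take values in $[0,1]$. Modify $\vartheta_0$ to equal $1$ for all $t\ge t_1$. The price is
\[
 r=\sum_{k\ge0}\kappa_k\vartheta_k\bigl(M-(M-1)\varphi_k\bigr).
\]
It is positive for $t>0$. At most two terms are nonzero at any time, and only the $k$th is nonzero on $D_k^\eta$. Consequently,
\begin{equation}\label{eq:price}
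\begin{gathered}
 r=\kappa_k\ \text{on }D_k,\qquad
 \kappa_k\le r\le M\kappa_k\ \text{on }D_k^\eta,\qquad
 r\ge M\kappa_k\ \text{on }(I_k\times\R^2)\setminus D_k^\eta,\\
 r\le M\kappa_k\1_{N_k}+2M\kappa_{k+1}\quad\text{on }I_{k+1}\times\R^2 .
\end{gathered}
\end{equation}
Also $r\le2M\kappa_0=m/2$, so $|F|\le2\lambda$ and $K_B\le4\lambda^2$.

Each factor $c_0\lambda\ell_i$ is at most $1$, and $\ell_i\le\sqrt2\,\ell_{i+1}$. Keeping only the last $2j$ factors of $\kappa_k$ gives $\kappa_k=O(\tau_k^j)$ for every $j$. Hence every derivative of $r$ is bounded and tends to zero uniformly as $t\downarrow0$. Thus $F$ has the stated regularity.

\subsection{Propagation of the mistake}
Start from $\beta_0=\1_{D_0}$, which is optimal outside one box.

\begin{lemma}\label{lem:propagate}
For every $k$, $\beta_k=1$ on $D_k$ and $\beta_k\zeta=0$ on $\{t_{k+1}<t<1\}\setminus D_k^\eta$.
\end{lemma}

\begin{proof}
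The claim holds for $k=0$; assume it for $k$. By \eqref{eq:error}, $e_k=0$ for $t\ge t_k$. By \eqref{eq:price}, the source on $J_k$ is
\[
 \beta_k\zeta r=\kappa_k\1_{D_k}+q,\qquad 0\le q\le M\kappa_k\1_{N_k}+8\delta_0\kappa_k .
\]
Let $g=\sup_{J_k}|\nabla e_k|$, which is finite by interior estimates. Duhamel's formula gives $e_k=\mathcal P_k[\kappa_k\1_{D_k}+q+\beta_kF\cdot\nabla e_k]$ on $J_k$. Lemma~\ref{lem:kernel} then yields
\begin{equation}\label{eq:remainder}
 |\nabla e_k-\kappa_k\nabla\mathcal P_k\1_{D_k}|\le(c_0+24\delta_0)\ell_k\kappa_k+6\delta_0g .
\end{equation}
With part (a), this implies $g\le3\ell_k\kappa_k$. The right side of \eqref{eq:remainder} is therefore at most $2c_0\ell_k\kappa_k$. Using part (b), we obtain
\[
 -\lambda\,\partial_2e_k\ge2\kappa_{k+1}\quad\text{on }D_{k+1},\qquad
 \lambda|\nabla e_k|\le\tfrac34M\kappa_{k+1}\quad\text{on }J_k .
\]
Moreover $g\le m/5$, so $1-\partial_1e_k/\partial_1V\in[\frac45,\frac65]$ on $J_k\cap\{\zeta>0\}$.

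On $D_{k+1}$, the expression \eqref{eq:switch} is at least $(2-\frac65)\kappa_{k+1}>0$. It is negative at points of $J_k$ where $\zeta>0$ and $r\ge M\kappa_{k+1}$. By \eqref{eq:price}, the latter inequality holds on $I_k\times\R^2$ and on $(I_{k+1}\times\R^2)\setminus D_{k+1}^\eta$. For $t>t_k$, the expression equals $-\zeta r$. This proves the claim for $k+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:factorial}]
Let $\mathbb P$ be Wiener measure started at $(0,x)$, and let $\mathbb Q$ be the law with drift $\beta_nF$. Let $Y\le1$ be the time that $(s,X_s)$ spends in $D_n$. The It\^o--Krylov formula, \eqref{eq:error}, and Lemma~\ref{lem:propagate} give $e_n(0,x)\ge\kappa_n\E^{\mathbb Q}Y$. By Girsanov's theorem and the Cauchy--Schwarz inequality,
\[
 (\E^{\mathbb P}Y)^2\le\E^{\mathbb Q}[(d\mathbb P/d\mathbb Q)^2]\;\E^{\mathbb Q}[Y^2]\le e^{4\lambda^2}\E^{\mathbb Q}Y .
\]
Every $(s,z)\in D_n$ has $t_n/3\le s\le1$ and $|z|\le y_{n+1}$. Integrating $p_s(z-x)$ over $D_n$ therefore gives
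\begin{equation}\label{eq:lower}
 e_n(0,x)\ge\frac{\kappa_n\tau_n^4}{25}\exp\Bigl(-4\lambda^2-\frac{3(|x|+y_{n+1})^2}{t_n}\Bigr).
\end{equation}

For (i), take $\lambda=\sqrt K/2$ and $\tau_k=\delta_0^2/n$ for $k\le2n$, and halve $\tau_k$ at each later index. Then $\sum\tau_k\le4\delta_0^2$, and \eqref{eq:small} holds because $K\le n$. Furthermore,
\[
 \kappa_n=\kappa_0\Bigl(\frac{c_0^2\delta_0^2K}{4n}\Bigr)^{n/2},\qquad
 4\lambda^2\le n,\qquad \frac{y_{n+1}^2}{t_n}\le9(n+1).
\]
Thus \eqref{eq:lower} at $x=0$ gives (i).

For (ii), take $\lambda=\frac12$ and $\tau_k=\delta_0^2/\bigl((k+10)\log^2(k+10)\bigr)$. Then $t_n\asymp1/\log n$ and $y_{n+1}=O(\sqrt n/\log n)$, so the exponent in \eqref{eq:lower} is $o(n)$. Also
\[
 \log\kappa_n=\tfrac12\sum_{k<n}\log\tau_k+O(n)=-\tfrac12n\log n+O(n\log\log n).
\]
This gives the lower estimate in (ii), and Theorem~\ref{thm:upper} gives the upper one.
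\end{proof}

\section{Lower bounds at fixed accuracy}\label{sec:fixed}
The upper bounds say nothing before $16K$ updates, and a delay of nearly this length can occur.

\subsection{A scalar game with small noise}
Consider
\begin{equation}\label{eq:scalar}
 dX_s=(-X_s+b_s)\,ds+\sigma\,dW_s,\qquad b_s\in[0,4],\qquad T=1,
\end{equation}
for which $K_B=16/\sigma^2$. Only the constant $\sigma$ varies in the next result.

\begin{theorem}\label{thm:scalar}
Let $\psi:\R\to[0,1]$ be Lipschitz and $C^1$ near $0$, with $\psi'(0)<0$. Start the iteration for \eqref{eq:scalar} from $\beta_0\equiv0$. There are $c,C,\sigma_0>0$, depending only on $\psi$, such that for $\sigma<\sigma_0$ and $n\le c\sigma^{-2}/\log(1/\sigma)$,
\[
 L_n(0,0)\le\psi(0)+C\sigma,\qquad V(0,0)\ge\max_{[0,2]}\psi-C\sigma .
\]
\end{theorem}

For example, take $\psi=g^-_\eps$ and $\mathcal G=(-\infty,z]\cup[1,\infty)$, where $\chi'(z/\eps)>0$ and $\chi(z/\eps)$ is small. The value is then close to $1$, while its lower bound $L_n(0,0)$ stays close to $0$.

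\begin{proof}
Constant actions move the mean of $X_1$ to any point of $[0,2]$, which gives the bound on $V$.

Choose $\rho\in(0,1]$ and $\mu>0$ with $\psi'\le-\mu$ on $[-\rho,\rho]$. Let $\widetilde\psi$ extend $\psi$ from this interval with slope $-\mu$. Let $w(t,x)$ be the expectation of $\widetilde\psi(X_1)$ under $b=0$. Then $\partial_xw\le-\mu/e$ and $w(0,0)\le\psi(0)+C\sigma$. Put
\[
 h=24\rho^{-1}\sigma^2\log(1/\sigma),\qquad\rho_n=\rho-nh .
\]
We show that $\beta_n=0$ on $[0,1)\times(-\rho_n,\rho_n)$ as long as $\rho_n\ge\rho/2$.

Assume this for $n$. On that cylinder, $R=L_n-w$ solves
\[
 \partial_tR-x\,\partial_xR+\tfrac12\sigma^2\partial_{xx}R=0,\qquad R(1,\cdot)=0,\qquad |R|\le C .
\]
The function $C\exp\bigl(\frac{1-t}2+\frac{x^2-\rho_n^2}{2\sigma^2}\bigr)$ is a supersolution and is at least $C$ on the lateral boundary. It therefore bounds $|R|$, and
\begin{equation}\label{eq:leak}
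 |R|\le Ce^{-\rho h/(8\sigma^2)}=C\sigma^3\qquad\text{for }|x|\le\rho_n-h/2 .
\end{equation}
Extended by zero to $t>1$, the function $R$ remains a solution. Rescaling both $t$ and $x$ by $\sigma^2$ gives diffusion coefficient $\frac12$ and drift bounded by $1$. Since $\sigma^2\le h/2$ for small $\sigma$, the interior gradient estimate yields $|\partial_xR|\le C\sigma$ for $|x|\le\rho_{n+1}$. For small $\sigma$ this gives $\partial_xL_n<0$ there, so $\beta_{n+1}=0$.

The induction covers $n\le\rho/(2h)$, and \eqref{eq:leak} at $(0,0)$ completes the proof.
\end{proof}

\subsection{A persistent error for fixed pairs}
When both feedbacks are frozen, the players can make opposite mistakes. Their pushes cancel but their prices do not, so the error can pass between layers without decaying.

\begin{theorem}\label{thm:pairlower}
There are absolute constants $c_1,C_1>0$ with the following property. For every $n\ge1$, there are a smooth planar game satisfying Assumption~\ref{ass:main} and initial feedbacks such that
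\[
 K_{AB}\le C_1n,\qquad \sup_x|V(0,x)-u_n(0,x)|\ge c_1 .
\]
One may take $\sigma=I$, $A=B=[0,1]$, and $\psi=g^-_\eps$ for $\mathcal G=\{x_1\ge0\}$.
\end{theorem}

\begin{proof}
Let $S_s$ be the transition semigroup for the drift $(x_1,-2x_2)$ and unit noise, and let $k_s(x,z)$ be its density. At time $s$ the coordinates are independent Gaussians with means $e^sx_1$, $e^{-2s}x_2$ and variances $(e^{2s}-1)/2$, $(1-e^{-4s})/4$. Let $\Omega=[-1,1]\times[-2,-1]$. Differentiating the density gives
\begin{equation}\label{eq:OU}
\begin{gathered}
 |\partial_1S_sq|\le C(1\wedge s)^{-1/2}\|q\|_\infty\quad(s>0),\qquad
 |\partial_2S_sq|\le Ce^{-2s}\|q\|_\infty\quad(s\ge1),\\
 -\partial_{x_2}k_s(x,z)\ge ce^{-3s}\quad(s\ge1,\ x,z\in\Omega).
\end{gathered}
\end{equation}
The last bound uses $z_2-e^{-2s}x_2\le-\frac12$.

We shall fix a small $\kappa>0$ and then a large $h\ge2$. The constants $c,C$ do not depend on $\kappa$, $h$, or $n$. Set
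\[
 \lambda=e^{7h/2},\qquad t_k=(n+1-k)h\quad(-1\le k\le n+1),\qquad T=t_{-1},\qquad V(t,\cdot)=S_{T-t}\psi .
\]
As in Section~\ref{sec:factorial}, $\partial_1V\ge m$ for $|x_1|\le1$ and $t\le T-1$, with $m>0$ absolute. Fix a nonzero $\varphi\in C_c^\infty((0,1)\times\operatorname{int}\Omega;[0,1])$. Put $\varphi_k(t,x)=\varphi(t-t_k,x)$ and $\bar\varphi=\sum_{k=0}^{n+1}\varphi_k$, and define
\[
 f_A=(x_1,-2x_2)+a\bar\varphi\Bigl(\frac{\kappa}{\partial_1V},\,-\lambda\Bigr),\qquad
 f_B=b\bar\varphi\Bigl(-\frac{2\kappa}{\partial_1V},\,\lambda\Bigr).
\]
Then $V$ solves \eqref{eq:HJI}, with optimal actions $a=b=0$. We require $\kappa\le m/8$, so $K_{AB}\le16\lambda^2(n+2)h$.

Let $\mathcal L_k$ be the operator in \eqref{eq:pair} at step $k$, and let $e_k=V-u_k$. Then $\mathcal L_ke_k=\kappa\bar\varphi(\alpha_k-2\beta_k)$. The function $g=e^{-x_1^2}$ satisfies $\frac12g''+x_1g'=-g$, so $\mathcal L_kg\le-g/2$. Comparison with $\pm4e\kappa g$ gives, for arbitrary feedbacks,
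\begin{equation}\label{eq:apriori}
 |e_k|\le4e\kappa .
\end{equation}

Start from $\alpha_0=\beta_0=\1_{[t_0,t_0+1]}(t)$. We claim that $\alpha_k=\beta_k=1$ where $\varphi_k>0$, and that $\alpha_k=\beta_k=0$ where $\varphi_j>0$ for some $j>k$. Assume this for some $k\le n$. The pushes in $x_2$ then cancel for $t\le t_{k-1}$, and there
\[
 e_k(t)=S_{t_{k-1}-t}\,e_k(t_{k-1})+\int_t^{t_{k-1}}S_{s-t}\,q(s)\,ds,\qquad
 q=\kappa\varphi_k\nu,\qquad \nu=1-\frac{\partial_1e_k}{\partial_1V}.
\]
The source $q$ is continuous and supported in $[t_k,t_k+1]\times\Omega$. By \eqref{eq:OU} and \eqref{eq:apriori}, the number $g_1=\sup_{t\le t_k+1}\|\partial_1e_k(t)\|_\infty$ is finite and satisfies $g_1\le C\kappa(1+g_1/m)$. Fix $\kappa$ so small that this forces $g_1\le m/2$. Then $\nu\in[\frac12,\frac32]$ for $t\le t_k+1$ and $x\in\Omega$.

The same formula and \eqref{eq:OU} now give
\[
\begin{aligned}
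 -\partial_2e_k&\ge\kappa(ce^{-3h}-Ce^{-4h})&&\text{on }[t_{k+1},t_{k+1}+1]\times\Omega,\\
 |\partial_2e_k|&\le C\kappa e^{-4h}&&\text{for }t\le t_k-2h+1 .
\end{aligned}
\]
Fix $h$ so large that $-\lambda\partial_2e_k>3\kappa$ on the first set and $\lambda|\partial_2e_k|<\kappa/2$ on the second. The coefficients of $a$ and $b$ in $(f_A+f_B)\cdot\nabla u_k$ are
\[
 \bar\varphi(\kappa\nu+\lambda\partial_2e_k)\qquad\text{and}\qquad
 \bar\varphi(-2\kappa\nu-\lambda\partial_2e_k).
\]
Where $\bar\varphi>0$, both players therefore choose $1$ on the first set and $0$ on the second. This proves the claim for $k+1$.

For $k=n$ we have $t_{n+1}=0$, so $-\partial_2e_n(0,\cdot)>3\kappa/\lambda$ on $\Omega$. Integrating in $x_2$ gives $\sup|e_n(0,\cdot)|\ge3\kappa/(2\lambda)$. The numbers $\kappa$, $h$, and $\lambda$ are absolute.
\end{proof}

\subsection{Iteration counts}
Let $N_{\rm one}(\xi,K)$ be the least $N$ such that $\|V-L_n\|_\infty\le\xi$ for all $n\ge N$, all initial feedbacks, and all games satisfying Assumption~\ref{ass:main} with $K_B\le K$. Define $N_{\rm pair}(\xi,K)$ in the same way, using $u_n$ and $K_{AB}\le K$.

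\begin{corollary}\label{cor:counts}
There are absolute constants $c,C,\xi_0>0$ such that, for $K\ge2$ and $0<\xi\le\xi_0$,
\[
 c\,(K+\Psi)\le N_{\rm pair}(\xi,K)\le C\,(K+\Psi),\qquad
 c\Bigl(\frac K{\log K}+\Psi\Bigr)\le N_{\rm one}(\xi,K)\le C\,(K+\Psi),
\]
where
\[
 \Psi=\frac{\log(1/\xi)}{\log\bigl(e+K^{-1}\log(1/\xi)\bigr)} .
\]
In particular, the bounds for $N_{\rm one}$ also agree up to constants when $\xi\le e^{-K}$.
\end{corollary}

\begin{proof}
Put $z=K^{-1}\log(1/\xi)$. We have $1+\Psi/K=1+z/\log(e+z)\ge c\sqrt{e+z}$. For large $C$, the condition $n\ge C(K+\Psi)$ therefore gives $\log(n/(16K))\ge\frac12\log(e+z)$, and hence $(16K/n)^{n/2}\le\xi$. Theorem~\ref{thm:upper} and Proposition~\ref{prop:pairupper} give the upper bounds.

Apply Theorem~\ref{thm:factorial}(i) with $\min\{K,n\}$ in place of $K$. For both schemes it gives an error of at least $(c\min\{1,K/n\})^{n/2}$ at step $n\ge1$. In particular, both counts are at least $1$ when $\xi_0$ is small. If $n\le c'\Psi$ with $c'\le1$, then $n/K\le z$, so this error is at least $(c/(e+z))^{n/2}$. That exceeds $\xi$ when $c'$ is small. Thus both counts are at least a constant times $\Psi$.

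For large $K$, Theorem~\ref{thm:pairlower} gives $N_{\rm pair}\ge cK$, and Theorem~\ref{thm:scalar} with $\sigma=4/\sqrt K$ gives $N_{\rm one}\ge cK/\log K$. For bounded $K$, these inequalities hold because the counts are at least $1$.
\end{proof}

\section{Conclusion}
For separated drift with finite $K_A$ and $K_B$, the convergence theorem of \cite{GYK} holds without its regularity assumption and with a square-root-factorial rate. Smooth planar games show that, for $n\ge K\ge1$, only the constant in the bound $(16K/n)^{n/2}$ can be improved. The examples use exact policy evaluation, so these delays belong to the update rule. They are worst-case statements and do not predict the behavior of a particular benchmark. It remains open where between $K/\log K$ and $K$ the one-sided count lies at fixed accuracy.

\appendix
\section{Sobolev solutions and comparison}\label{app}
The proof uses the following linear theory \cite[Chapter~VII]{Lieberman}. On a smooth bounded cylinder, consider a uniformly parabolic operator with continuous leading coefficients and bounded measurable drift. Continuous $W^{1,2}_{d+1,\mathrm{loc}}$ subsolutions obey the maximum principle. For $1<p<\infty$, the problem with an $L^p$ source and zero parabolic boundary data is uniquely solvable in $W^{1,2}_p$, and global and interior $W^{1,2}_p$ estimates hold.

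\begin{proof}[Proof of Lemma~\ref{lem:standard}]
(i) Write $C(1+|x|)|\nabla w|=j\cdot\nabla w$ with $|j|\le C(1+|x|)$. By linear growth, $\phi=e^{C'(t_1-t)}(1+|x|^2)$ satisfies $\mathcal D\phi+j\cdot\nabla\phi\le0$ for large $C'$. Apply the maximum principle to $w-s\phi$ on cylinders so large that this function is negative on the lateral boundary. Then let $s\downarrow0$.

(ii) First let $\psi$ be smooth with bounded derivatives. On $[0,T]\times B_R$, with boundary data $\psi$, the equation is solved by contraction on successive short time intervals, because $h(\nabla u)$ is Lipschitz and of lower order. The maximum principle gives $0\le u\le1$ and
\[
 |u(t,x)-\psi(x)|\le(e^{C'(T-t)}-1)(1+|x|^2),
\]
with $C'$ independent of $R$. Interior estimates and compact embedding allow $R\to\infty$, with locally uniform convergence of the gradients along a subsequence. This gives a solution in $\mathcal W$.

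By (i), two solutions differ by at most the uniform distance between their terminal data. This proves uniqueness. With the interior estimates, it also extends existence to Lipschitz $\psi$ by mollification.

(iii) A $W^{1,2}_{p,\mathrm{loc}}$ solution with large $p$ is a viscosity solution when the operator is continuous \cite{CKS}. The game value is the unique bounded viscosity solution with terminal datum $\psi$; see \cite{FS} and \cite[Theorem~A.4(iii)]{GYK}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{FS} W.~H. Fleming and P.~E. Souganidis. On the existence of value functions of two-player, zero-sum stochastic differential games. \emph{Indiana Univ. Math. J.}, 38:293--314, 1989.

\bibitem{GYK} M.~Gim, H.~J. Yang, and Y.~Kim. Certified approximation of probabilistic reachable sets via parabolic Hamilton--Jacobi--Isaacs equations. arXiv:2611.40565, 2026.

\bibitem{Howard} R.~A. Howard. \emph{Dynamic Programming and Markov Processes}. MIT Press and Wiley, 1960.

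\bibitem{PB} M.~L. Puterman and S.~L. Brumelle. On the convergence of policy iteration in stationary dynamic programming. \emph{Math. Oper. Res.}, 4:60--69, 1979.

\bibitem{BMZ} O.~Bokanowski, S.~Maroso, and H.~Zidani. Some convergence results for Howard's algorithm. \emph{SIAM J. Numer. Anal.}, 47:3001--3026, 2009.

\bibitem{HK} A.~J. Hoffman and R.~M. Karp. On nonterminating stochastic games. \emph{Management Sci.}, 12:359--370, 1966.

\bibitem{PA} M.~A. Pollatschek and B.~Avi-Itzhak. Algorithms for stochastic games with geometrical interpretation. \emph{Management Sci.}, 15:399--415, 1969.

\bibitem{KSS} B.~Kerimkulov, D.~\v{S}i\v{s}ka, and \L.~Szpruch. Exponential convergence and stability of Howard's policy improvement algorithm for controlled diffusions. \emph{SIAM J. Control Optim.}, 58:1314--1340, 2020.

\bibitem{YGK} H.~J. Yang, M.~Gim, and Y.~Kim. Solving nonconvex Hamilton--Jacobi--Isaacs equations with PINN-based policy iteration. arXiv:2507.15455, 2025.

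\bibitem{MWZ} J.~Ma, G.~Wang, and J.~Zhang. Convergence analysis for entropy-regularized control problems: a probabilistic approach. arXiv:2406.10959, 2024.

\bibitem{Miao} L.~Miao. Global Sobolev convergence of Howard iteration for finite-horizon controlled diffusions. arXiv:2609.15607, 2026.

\bibitem{HKN} M.~Hutzenthaler, T.~Kruse, and T.~A. Nguyen. On the speed of convergence of Picard iterations of backward stochastic differential equations. \emph{Probab. Uncertain. Quant. Risk}, 7:133--150, 2022.

\bibitem{Friedmann} O.~Friedmann. An exponential lower bound for the parity game strategy improvement algorithm as we know it. In \emph{Proc. LICS}, 2009.

\bibitem{Fearnley} J.~Fearnley. Exponential lower bounds for policy iteration. In \emph{Proc. ICALP}, 2010.

\bibitem{Lieberman} G.~M. Lieberman. \emph{Second Order Parabolic Differential Equations}. World Scientific, 1996.

\bibitem{CKS} M.~G. Crandall, M.~Kocan, and A.~\'Swi\k{e}ch. $L^p$-theory for fully nonlinear uniformly parabolic equations. \emph{Comm. Partial Differential Equations}, 25:1997--2053, 2000.
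\end{thebibliography}

\end{document}
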